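# On Polling Many Servers: Nearly Tight Blackboard Bounds for Linear Programming in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often each of $s$ servers must be consulted to solve a linear program in $d$ variables whose constraints they share. The best known blackboard protocol has leading term $O(sd)$ bits, while known lower bounds charge each server only a constant. We show that $\Omega(sd)$ bits are necessary for exact solutions once the coefficients have $L\ge C\log(sd)$ bits.

Approximation changes the answer. We give a protocol that reaches accuracy $\varepsilon$ with $O\big((s+\mathrm{poly}(d,L))\sqrt d\log(d/\varepsilon)\big)$ expected bits, whatever the number of constraints. We then prove that
$$s\cdot d^{-\gamma}\cdot\min\{\sqrt d\log(1/\varepsilon),\,d\}$$
bits are necessary, for every fixed $\gamma>0$, large $d$, $\varepsilon\le d^{-10}$, $L\ge C\log d$ and $2\le s\le 2^{d^{c(\gamma)}}$. In this range, when also $s\ge \mathrm{poly}(d,L)$, this determines the blackboard complexity up to a factor $O(d^\gamma)$.

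Local computation is unrestricted throughout. The lower bounds allow any number of rounds. They still hold for the number of times servers are consulted when each consultation returns polynomially many bits.

## 1 Introduction

Robust regression, linear classification and constrained model fitting all lead to linear programs with few variables and many constraints. When the constraints are spread over a large network, the dominant expense is the part of the communication that grows linearly with the number of servers $s$.

Vempala et al. (2020) showed that the algorithm of Clarkson (1995) solves such a program with $n$ constraints after consulting every server $O(d\log n)$ times. Anonymous (2027) sampled whole servers in place of single constraints and reduced this to $O(d)$. That gives a leading term of $O(sd)$ both in the blackboard model and in their distributed separation oracle (DSO) model.

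To our knowledge, no blackboard lower bound for the problem has a coefficient of $s$ that grows with $d$. Bounds on rounds do not supply one, because a protocol may spend most of its time with a few well-chosen servers. Oracle lower bounds do not supply one either, because a server can compute any function of its constraints. This leaves the question: *how many times must a typical server be consulted, if the protocol may choose whom to ask and may ask anything?*

### 1.1 Our Contributions

Each server holds inequalities $\langle a,x\rangle\le b$ with $L$-bit coefficients in $[-1,1]$. The system is feasible in $Q=[-1,1]^d$, and a linear objective is public. An *$\varepsilon$-solution* is a point of $Q$ that violates no inequality by more than $\varepsilon$ and has objective value at most $\mathrm{OPT}+\varepsilon$.

We state lower bounds in the *polling model*. In each poll, a server determined by the earlier replies publishes $w$ bits. The case $w=1$ is the blackboard model. Appendix A gives the details.

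**Exact solutions.** The leading term of Anonymous (2027) is optimal up to a constant factor.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for $s\ge2$, $d\ge C$, $w\ge1$ and $L\ge C\log(sdw)$, every protocol that finds an exactly feasible point with probability at least $2/3$ makes $\Omega(sd)$ polls. The hard instances have $\mathrm{poly}(s,d,w)$ inequalities.*

**Approximate solutions.** At inverse-polynomial accuracy, the cost per server drops almost quadratically.

**Theorem 1.2.** *For $0<\varepsilon\le1/2$, there is a blackboard protocol that always returns an $\varepsilon$-solution and uses $O\big((s+\mathrm{poly}(d,L))\sqrt d\log(d/\varepsilon)\big)$ bits in expectation.*

Our main result is that the better of these two protocols is nearly optimal. Write
$$T_*(d,\varepsilon)=\min\{\sqrt d\log(1/\varepsilon),\ d\}.$$

**Theorem 1.3.** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. Let $d\ge C$, $0<\varepsilon\le d^{-10}$, $L\ge C\log d$, $2\le s\le2^{d^c}$ and $1\le w\le2^{d^c}$. Every protocol that finds an $\varepsilon$-solution with probability at least $2/3$ makes at least*
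$$s\cdot d^{-\gamma}\cdot T_*(d,\varepsilon)$$
*polls. The hard instances have objective zero and $(sdw)^{O(1/\gamma)}$ inequalities.*

Table 1: Blackboard communication for $s\ge\mathrm{poly}(d,L)$, under the hypotheses of the theorems. Earlier upper bounds are from Anonymous (2027), and earlier lower bounds are from Vempala et al. (2020).

| Task | Earlier upper bound | Earlier lower bound | Upper bound now | Lower bound now |
|---|---|---|---|---|
| Exact | $O(sd)$ | $\Omega(s)$ | $O(sd)$ | $\Omega(sd)$ |
| Accuracy $\varepsilon\le d^{-10}$ | $O(sd)$ | $\Omega(s)$ | $O(s\,T_*)$ | $s\,d^{-\gamma}\,T_*$ |

Tightness needs some restriction on $s$ at both ends. Two servers already need $\Omega(d^2L)$ bits for exact solutions (Vempala et al., 2020). At the other extreme, there are only $2^{O(dL)}$ distinct inequalities, so one sweep collects all of them with $O(s)+2^{O(dL)}$ bits.

**Stronger oracles and the coordinator model.** Take $w$ polynomial in $s$ and $d$. Theorems 1.1 and 1.3 then bound the number of queries in the bit-limited DSO model. The bounds persist if separation is replaced by any other single-server oracle with $w$-bit answers. They also bound the number of $w$-bit messages that a coordinator must receive.

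### 1.2 Technical Overview

**Sampling with ellipsoids.** A server that accepts a candidate point says nothing about the next candidate. We use an ellipsoid as the candidate instead. It must fit inside the sets of a random sample of servers, while only its center must satisfy everyone. By Clarkson's sampling lemma, almost all servers contain the whole ellipsoid. When the weight of the objective grows by a factor $1+\Theta(1/\sqrt d)$, the new center stays inside the old ellipsoid. Those servers can therefore be ignored for one step.

**A factor of $s$ for every pointer.** We scatter the entries of a pointer chasing instance among the servers. Each step then requires finding the server that holds the next pointer. The difficulty is that earlier replies might help other servers locate it. We rule this out by considering two servers at a time and conditioning on the inputs of all the others.

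**Long chains in few dimensions.** A parabola encodes one pointer in two variables, but each link multiplies errors by a large factor. We instead store a pointer as mass placed on a codeword inside a block of variables. Mass can leave the correct chain only in proportion to the stray mass in the same block. A tree of codewords selects the blocks, so stray mass rarely meets the correct chain. About $\sqrt d$ steps then amplify errors by only $\mathrm{poly}(d)$.

**Reusing the variables.** One traversal of the tree occupies only about $\sqrt d$ variables. We run further traversals with geometrically decreasing mass in the unused blocks. This yields the factor $\log(1/\varepsilon)$, until the variables run out after about $d$ steps.

## 2 An Active-Set Framework for Ellipsoids

Let $\langle c,x\rangle$ be the objective and put $D=d+1$. For points $y=(x,v)\in\mathbb R^D$, define
$$K_0=Q\times[0,3D^2],\qquad K_i=\{(x,v)\in K_0:\langle a,x\rangle\le b+v\text{ for every inequality of server }i\}.$$
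Every $K_i$ contains $Q\times[D,3D^2]$. Let $\psi(y)=\langle c,x\rangle+3dv/\varepsilon$. Its values on $K_0$ differ by at most $\Psi=2d+9dD^2/\varepsilon$.

An ellipsoid $E=(y,M)$ is the set $\{y+Mz:\|z\|\le1\}$, with $M$ symmetric positive definite. For $t\ge0$ and sets of servers $\mathcal R,\mathcal V$, let $\mathrm{Opt}_t(\mathcal R,\mathcal V)$ solve the convex program
$$\min\ t\psi(y)-\ln\det M\quad\text{subject to}\quad E\subseteq K_0\cap\bigcap_{i\in\mathcal R}K_i,\qquad y\in\bigcap_{i\in\mathcal V}K_i. \tag{1}$$
Put $t^+=1/(6\Psi)$ if $t=0$, and $t^+=\big(1+\frac1{6\sqrt D}\big)t$ otherwise.

**Lemma 2.1.** *Program (1) has a unique solution. If $E=\mathrm{Opt}_t(\mathcal R,[s])$ and $\mathcal V=\{i:E\not\subseteq K_i\}$, then $\mathrm{Opt}_{t^+}(\mathcal R,\mathcal V)=\mathrm{Opt}_{t^+}(\mathcal R,[s])$.*

The protocol draws one uniform sample $\mathcal R$ of $\lceil\sqrt s\rceil$ servers. It sets $t=0$ and $\mathcal V=\emptyset$, and repeats the following steps.

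1. **Local optimization.** The servers in $\mathcal R\cup\mathcal V$ compute $E=\mathrm{Opt}_t(\mathcal R,\mathcal V)$ on the blackboard.
2. **Stopping rule.** If $t\ge D/\varepsilon$, return the $x$-part of the center of $E$.
3. **Global check.** Each server $i$ writes one bit, saying whether $E\subseteq K_i$.
4. **Update.** Replace $\mathcal V$ by the servers that answered no, and replace $t$ by $t^+$.

Appendix D proves Lemma 2.1 and Theorem 1.2.

## 3 The Polling Model: Lower Bounds via Scattered Pointers

**Problem 3.1.** Fix disjoint groups $G_0,G_1$ of $g=\lfloor s/2\rfloor$ servers each. For every stage $j\in[T]$ and key $u\in[N]$, independently draw a uniform value $f_j(u)\in[N]$ and a uniform *holder* $H_j(u)\in G_{j\bmod2}$. The holder receives the triple $(j,u,f_j(u))$. A uniform $u_0\in[N]$ is public, and $u_j=f_j(u_{j-1})$. The goal is to output $u_T$.

**Lemma 3.2.** *Let $s\ge2$ and $N\ge(100sTw)^4$. A protocol with reply length $w$ that solves Problem 3.1 with probability at least $1/2$ makes more than $sT/120-1$ polls.*

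Thus searching for each holder in turn is optimal up to a constant factor. The proof is in Appendix E.

## 4 Lower Bounds for Distributed Linear Programming

An encoding of Problem 3.1 as a linear system is *local* if each inequality is determined by public data and at most one triple. The servers can build a local encoding without communicating.

### 4.1 Exact Solutions: Pointers on a Parabola

*Proof of Theorem 1.1.* Let $T=\lfloor d/2\rfloor-1$, and let $N$ be the least power of two that is at least $(100sTw)^4$. Use variables $y_j,z_j$ for $0\le j\le T$, and put
$$P_j(u)=z_j-2(u/N)y_j+(u/N)^2.$$
The inequalities are
$$P_0(u_0)\le0,\qquad N^{-2}P_j(f_j(u))\le P_{j-1}(u),\qquad P_T(u)+P_T(u')\ge N^{-2},$$
for all $j\in[T]$ and all distinct $u,u'\in[N]$. This encoding is local. After division by $4$, its coefficients lie in $[-1,1]$ and have $O(\log N)$ bits.

Setting $y_j=u_j/N$ and $z_j=y_j^2$ gives $P_j(u)=(u_j-u)^2/N^2$. This is zero at $u=u_j$ and lies in $[N^{-2},1]$ elsewhere, so the system is feasible.

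At any feasible point, induction gives $P_j(u_j)\le0$ for all $j$. The last family of inequalities makes $u_T$ the only key with $P_T(u)\le0$. A feasible point therefore reveals $u_T$, and Lemma 3.2 applies. □

### 4.2 Approximate Solutions: Pointers in a Tree of Codewords

**Lemma 4.1.** *For every $\gamma\in(0,1/2)$ there is $c_0>0$ such that the following holds for all large $d$, all $2\le N\le2^{d^{c_0}}$ and all $0<\varepsilon\le d^{-10}$. There are an integer $T$ with $240\,d^{-\gamma}T_*(d,\varepsilon)\le T\le d$ and a public-coin local encoding of $T$-stage instances such that:*

1. *It has $d$ variables, $(dN)^{O(1/\gamma)}$ inequalities and $O(\log d)$-bit coefficients.*
2. *For every instance, with probability at least $0.9$, the system is feasible and $u_T$ can be computed from any $\varepsilon$-solution and the public coins.*

The proof is in Appendix F.

*Proof of Theorem 1.3.* Take $c=c_0/2$ and $N=(100sdw)^4$, so that $N\le2^{d^{c_0}}$ for large $d$. Run the given protocol on the encoding, and stop it if it exceeds its poll bound. This solves Problem 3.1 with probability at least $0.9\cdot\frac23>\frac12$. By Lemma 3.2, the poll bound exceeds $sT/120-1\ge s\,d^{-\gamma}T_*(d,\varepsilon)$. □

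## A Our Models

**Precision.** A coefficient has $L$ bits if it is a multiple of $2^{-L}$ in $[-1,1]$. The objective also has $L$-bit coefficients. We write $\log$ for the base-two logarithm.

**Polling model.** The earlier replies and the public coins determine which server is polled next, or that the protocol stops. A reply has $w$ bits, is seen by everyone, and may depend arbitrarily on the server's input, the earlier replies and the coins. At the end, a server determined by the transcript produces the output at no charge.

Lower bounds refer to the worst-case number of polls. By truncation they also hold, up to a constant factor, for the expected cost of protocols that are always correct.

**Blackboard and coordinator models.** The blackboard model is the case $w=1$. As usual, the board determines the next speaker, so silence carries no free information. A coordinator holds no input, so everyone can simulate it from the public replies. Each message it receives is then a poll.

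## B Additional Related Work

The iteration count $\tilde O(\sqrt d\log(1/\varepsilon))$ for linear programming is due to Lee and Sidford (2014), whose barrier is closely related to John ellipsoids. Ghadiri et al. (2024) use interior point methods to obtain $\tilde O(sd^{1.5}L+d^2L)$ bits in the coordinator model on well-conditioned inputs. Apers and Gribling (2023) implement interior point steps by sampling constraints. Section 2 combines this path-following principle with the server sampling of Anonymous (2027). Keeping some constraints outside the barrier is the idea of proximal path following (Tran-Dinh et al., 2014).

Assadi et al. (2019b) prove tradeoffs between rounds and communication for two-dimensional linear programs. Assadi et al. (2019a) hide pointers in set intersection instances to obtain pass lower bounds for graph problems. Our induction on the distribution of the pointer follows Nisan and Wigderson (1993) and Yehudayoff (2020). The additional step here is the cost of finding the holder.

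In oracle models, Woodworth and Srebro (2016) and Carmon et al. (2021) spread a chain over many component functions. Bubeck et al. (2019) construct chains of length about $\sqrt d$ against parallel queries. Those arguments depend on the oracle revealing only local information. Vempala et al. (2020) encode keys by points in convex position, as we do in Section 4.1. Writing a codeword as a zero-one array goes back to Kautz and Singleton (1964).

## C Preliminaries

**Lemma C.1** (Clarkson, 1995; Gärtner and Welzl, 2001; in this form, Lemmas 2.2 and J.3 of Anonymous, 2027). *Let $\mathcal D\subseteq\mathbb R^m$ be compact and convex. Let $\mathcal S$ be a finite family of closed convex sets with a common point in $\mathcal D$. For $\mathcal A\subseteq\mathcal S$, let $z_{\mathcal A}$ be the lexicographically least minimizer of a fixed linear function on $\mathcal D\cap\bigcap\mathcal A$.*

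*(a) For a uniform $\rho$-element subfamily $\mathcal R$, the expected number of members that exclude $z_{\mathcal R}$ is at most $m|\mathcal S|/\rho$.*

*(b) Start with unit weights. Repeatedly sample $6m^2$ members by weight and compute their optimum. Stop if no member excludes it. Otherwise, double the weights of the excluding members if they carry at most a $1/(3m)$ fraction of the total. This returns $z_{\mathcal S}$ after $O(m\log(|\mathcal S|+1))$ iterations in expectation, and the total weight stays polynomial in $|\mathcal S|$.*

**Theorem C.2** (John, 1948). *A convex body in $\mathbb R^D$ is contained in its largest inscribed ellipsoid dilated by a factor $D$ about its center.*

## D Analysis of the Ellipsoid Protocol

*Proof of Lemma 2.1.* A small ball in the interior of $Q\times[D,3D^2]$ is strictly feasible for (1). By compactness an optimum exists, and it satisfies the Karush–Kuhn–Tucker conditions.

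Change coordinates affinely so that this optimum is the unit ball. The objective changes only by a constant. Consider the inequalities that constrain the whole ellipsoid and touch the ball. They have the form $1+\langle g_a,y\rangle\ge0$ with $\|g_a\|=1$. An ellipsoid $(y,M)$ satisfies such an inequality exactly when
$$\|Mg_a\|\le1+\beta_a,\qquad\text{where }\beta_a=\langle g_a,y\rangle.$$
The optimality conditions give weights $\omega_a\ge0$ with
$$\sum_a\omega_ag_ag_a^\top=I,\qquad t\big(\psi(y)-\psi(0)\big)\ge\sum_a\omega_a\beta_a. \tag{2}$$
The second relation holds for every $y$ that satisfies the center constraints that are tight at $0$. Writing $r=\|y\|$, we have $\sum_a\omega_a=D$ and $\sum_a\omega_a\beta_a^2=r^2$.

Let $(y,M)$ satisfy both kinds of tight constraints. By concavity of the logarithm,
$$\ln\det M=\sum_a\omega_a\,g_a^\top(\ln M)g_a\le\sum_a\omega_a\ln(g_a^\top Mg_a)\le\sum_a\omega_a\ln(1+\beta_a).$$
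For $\beta>-1$ we have $\beta-\ln(1+\beta)\ge\beta^2/(2+2|\beta|)$. Since $|\beta_a|\le r$, it follows that
$$t\big(\psi(y)-\psi(0)\big)-\ln\det M\ \ge\ \frac{r^2}{2(1+r)}. \tag{3}$$
Hence all optima share a center. Strict concavity of $\ln\det$ then gives uniqueness.

Now let the ball be $E=\mathrm{Opt}_t(\mathcal R,[s])$, and let $(y,M)=\mathrm{Opt}_{t^+}(\mathcal R,\mathcal V)$. A server with a constraint tight at the center of $E$ does not contain $E$, so it belongs to $\mathcal V$. Thus (2) and (3) apply to $(y,M)$. The ball is feasible for the new program, and therefore
$$0\ \ge\ t^+\big(\psi(y)-\psi(0)\big)-\ln\det M\ \ge\ (t^+-t)\big(\psi(y)-\psi(0)\big)+\frac{r^2}{2(1+r)}.$$

The first term on the right is at least $-r/6$. For $t>0$, this follows from (2) and the Cauchy–Schwarz bound $|\sum_a\omega_a\beta_a|\le\sqrt D\,r$. For $t=0$, it follows because $\psi$ varies by at most $\Psi$ on the ball.

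We conclude that $r\le1/2$. So $y\in E\subseteq K_i$ for every $i\notin\mathcal V$, and $(y,M)$ is feasible, hence optimal, with all center constraints present. □

*Proof of Theorem 1.2.* **Invariant.** The first ellipsoid is the largest one inscribed in a body that contains $Q\times[D,3D^2]$. By Theorem C.2, its half-width in the $v$ direction is at least $(3D^2-D)/(2D)\ge D$. Its center therefore has $v\ge D$ and lies in every $K_i$. By Lemma 2.1 and induction, every iteration computes $\mathrm{Opt}_t(\mathcal R,[s])$.

**Correctness.** Let $x_*$ be an optimal solution of the linear program, and put $y_*=(x_*,0)$. If $(y,M)$ is the final ellipsoid, then $((1-\sigma)y+\sigma y_*,(1-\sigma)M)$ is feasible for $0<\sigma<1$. Optimality gives
$$\sigma t\big(\psi(y_*)-\psi(y)\big)-D\ln(1-\sigma)\ge0.$$
Letting $\sigma\to0$ yields $\psi(y)\le\mathrm{OPT}+D/t\le\mathrm{OPT}+\varepsilon$. Hence $\langle c,x\rangle\le\mathrm{OPT}+\varepsilon$. Also $3dv/\varepsilon\le2d+\varepsilon$, so $v\le\varepsilon$. Since $y$ lies in every $K_i$, the point $x$ is an $\varepsilon$-solution.

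**Cost.** There are $O(\sqrt d\log(d/\varepsilon))$ iterations, and their values of $t$ are fixed in advance. For each $t$, add an epigraph variable to (1), bounded above by the value of a fixed strictly feasible ball. This puts the program in the setting of Lemma C.1 with $m=O(d^2)$.

To bound $|\mathcal V|$, include all center constraints in $\mathcal D$, and let $\mathcal S$ consist of the $s$ conditions $E\subseteq K_i$. The invariant and part (a) give $\mathbb E|\mathcal V|\le m\sqrt s$.

Step 1 runs part (b) on the individual inequalities of the servers in $\mathcal R\cup\mathcal V$. Once each server discards duplicates, there are at most $s\,2^{O(dL)}$ of them. In an inner iteration, each participating server writes its total weight and its violated weight, and the $6m^2$ sampled inequalities are published. Everyone can compute $E$ from the last sample.

An outer iteration therefore costs $s+\sqrt s\cdot\mathrm{poly}(d,L,\log s)=O(s)+\mathrm{poly}(d,L)$ bits in expectation. □

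## E Scattered Pointer Chasing

*Proof of Lemma 3.2.* Suppose that $sT/120-1$ polls suffice. Fix the coins so that the success probability is still at least $1/2$. Add one poll in which the answer is published in full. Since $g\ge s/3$, the answer appears by time $gT/40$. Afterwards, keep polling the servers cyclically, with empty replies.

**Snapshots.** Let $I_j=H_j(u_{j-1})$. Put $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $I_j$ is polled. Then $\tau_T\le2sT$.

The snapshot $M_j$ consists of $u_0,\dots,u_{j-1}$, the times $\tau_1,\dots,\tau_j$, and all replies strictly before time $\tau_j$. The snapshot $M_0$ is empty. Each snapshot has entropy at most
$$\Lambda=2sT(w+1)+(T+1)\log N.$$
Using $\log N\le N^{1/4}$ and the hypothesis on $N$, we get
$$\eta:=\sqrt{\Lambda/N}\le\frac1{900sT}.$$

Fixing the value of $M_j$, or of $(M_j,u_j)$, imposes separate conditions on $u_0$ and on each server's input. Each server must give its recorded replies, and must hold or not hold certain entries with the recorded values. Conditioning on such an event therefore preserves independence between disjoint sets of servers.

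Let $\delta_j$ be the total variation distance between $(M_j,u_j)$ and $(M_j,U)$, where $U\in[N]$ is uniform and independent of everything else. Thus $\delta_0=0$.

**A basic estimate.** Fix $j\ge1$. Let $X$ be the inputs of the group $G=G_{j\bmod2}$, and let $X'$ be the other inputs together with $u_0$. Given $M_{j-1}$, the variables $X$ and $X'$ are independent, and $u_{j-1}$ is a function of $X'$. So $(M_{j-1},X,u_{j-1})$ is at distance $\delta_{j-1}$ from $(M_{j-1},X,U)$.

Let $Y$ and $W_1,\dots,W_N$ be functions of $X$, with the $W_u$ independent given $Y$. Let $e(u)$ be the total variation distance between the law of $W_u$ given $(M_{j-1},Y)$ and its law given $Y$. Independence gives $\sum_uI(W_u;M_{j-1}\mid Y)\le\Lambda$. By the inequalities of Pinsker and Jensen, $\mathbb E\,e(U)\le\eta$. Since $e$ takes values in $[0,1]$,
$$\mathbb E\,e(u_{j-1})\le\eta+\delta_{j-1}. \tag{4}$$
The law of $W_u$ given $(M_{j-1},Y)$ is unchanged by further conditioning on $X'$ or on $u_{j-1}$.

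**The next pointer stays hidden.** Let $Y$ be all holder tables of $G$, and let $W_u=f_j(u)$. By (4), the law of $u_j$ given $(M_{j-1},Y,u_{j-1})$ is within $\eta+\delta_{j-1}$ of uniform, on average.

Under this conditioning $I_j$ is fixed, and $X'$ and the inputs of the individual servers of $G$ are mutually independent. The value $u_j$ depends only on the input of $I_j$. The snapshot $M_j$ depends only on the other inputs, because $I_j$ is not polled at times $\tau_{j-1},\dots,\tau_j-1$. So revealing $M_j$ does not change the conditional law of $u_j$. Hence $\delta_j\le\delta_{j-1}+\eta$, and $\delta_j\le j\eta$.

**The next holder is hard to find.** Call stage $j$ *fast* if $\tau_j-\tau_{j-1}\le g/4$. For distinct $i,i'\in G$, let $\mathcal E_{i,i'}$ be the event that, after time $\tau_{j-1}$, server $i$ is polled within $g/4$ steps and before $i'$.

Let $Y$ be the inputs of $G\setminus\{i,i'\}$, and let $W_u=H_j(u)$. Given $Y$, these holders are independent, and each is either fixed outside $\{i,i'\}$ or uniform on $\{i,i'\}$. The event $\mathcal E_{i,i'}$ is determined by $(M_{j-1},Y,X')$, since these suffice to simulate the protocol until $i$ or $i'$ is selected. By (4),
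$$\Pr[\mathcal E_{i,i'},\,I_j=i]\le\Pr[\mathcal E_{i,i'},\,I_j=i']+2T\eta.$$

Sum this over ordered pairs. If the stage is fast, at least $3g/4$ of the events on the left occur, one for each $i'\in G$ that is not polled during the stage. At most $g/4$ of the events on the right can occur together. Therefore
$$\Pr[\text{stage }j\text{ is fast}]\le\tfrac13+\tfrac83gT\eta<0.34.$$

**Conclusion.** If $\tau_T\le gT/40$, then more than $0.9T$ stages are fast. By Markov's inequality, this has probability below $0.38$. Otherwise the answer is part of $M_T$. The probability that this happens and the answer is correct is at most $1/N+\delta_T<0.01$. The success probability is thus below $1/2$, a contradiction. □

## F The Tree Encoding

This appendix proves Lemma 4.1. Throughout, $d$ is large in terms of $\gamma$.

### F.1 Construction

**Parameters.** Set
$$h=\lceil4/\gamma\rceil,\qquad p=\lfloor(d/3)^{1/(2h+2)}\rfloor,\qquad \kappa=\lceil2(h+1)\log(dN)\rceil+5,$$
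$$B=2(3\kappa)^h,\qquad q=\lfloor p/(8\kappa B)\rfloor,\qquad\theta=2\kappa/p,\qquad \mu_k=d^{-k}.$$
With $c_0=\gamma/(10h(h+1))$ we have $\kappa=O_\gamma(d^{c_0})$, and hence $q^h\ge d^{1/2-\gamma/3}$.

Take the complete $q$-ary tree of depth $h$, and number its $J$ nodes $0,\dots,J-1$ in preorder. Then $q^h\le J\le p^h$. Put
$$K=\min\Big\{q^h-1,\ \Big\lfloor\frac{\log_d(1/\varepsilon)-6}4\Big\rfloor\Big\},\qquad T=KJ.$$
Since $\varepsilon\le d^{-10}$, we have $K\ge\min\{q^h/2,\ \log_d(1/\varepsilon)/14\}$. This gives the bounds on $T$ in Lemma 4.1.

**Labels.** We traverse the tree in *laps* $k=0,\dots,K$. Node $l$ of lap $k$ corresponds to time $j=kJ+l$. For $j>T$, let $f_j$ be the identity, which is public.

A *label* $\lambda$ consists of a time and a proposed pointer in $[N]$ for every node on the path from the root to the current node. It is *true* if all its proposals are the actual pointers at those nodes in that lap. Deleting the last proposal gives the parent label $\lambda^-$, whose time is that of the parent node in the same lap.

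Suppose $\lambda$ has time $j-1$ and last proposal $u$. Its *successor* is the label of time $j$ that keeps the proposals for the proper ancestors of the new node and ends with $f_j(u)$. The successor of a true label is true.

There are at most $dN^{h+1}$ labels. Using public coins, give each an independent uniform codeword $\chi_\lambda:[p]\to[p]$.

**Blocks.** Fix disjoint sets $X_1,\dots,X_q\subseteq[p]$ of size $\kappa$. The elements of $X_i$ are the *ports* of an $i$th child. A *block* of depth $b\in\{0,\dots,h\}$ is a tuple
$$\beta=\big(a;(x_1,c_1),\dots,(x_b,c_b)\big),$$
where $0\le a<q^{h-b}$, each $x_i$ is a port, and each $c_i\in[p]$. We call $a$ its index. Its *laps* are the integers $k$ with $\lfloor k/q^b\rfloor=a$. The block has variables $r_\beta[x,c]\in[0,1]$ for $x,c\in[p]$. There are at most $2p^{2h+2}$ such variables in total.

If $b\ge1$, the $q$ *parents* of $\beta$ are obtained by deleting $(x_b,c_b)$ and replacing $a$ by an index $a'$ with $\lfloor a'/q\rfloor=a$. Their laps divide the laps of $\beta$ into consecutive intervals. The *request* of a parent $\alpha$ to $\beta$ is the variable $r_\alpha[x_b,c_b]$.

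**Placements.** A *placement* is a pair $(\lambda,\beta)$, defined recursively.

- A root label of lap $k$ is placed in the depth-zero block of index $k$.
- A label $\lambda$ of lap $k$ at an $i$th child is placed in $\beta$ if $\beta$ has a parent $\beta^-$ such that $(\lambda^-,\beta^-)$ is a placement, and the last entry of $\beta$ is $(x,\chi_{\lambda^-}(x))$ for some $x\in X_i$.

Here $\beta^-$ is the unique parent whose laps include $k$. We call it the *own parent*. Write $\mathrm{own}(\lambda,\beta)$ for its request, and $\mathrm{early}(\lambda,\beta)$ for the sum of the requests of parents with smaller index.

**Inequalities.** Define the linear forms
$$t(\beta)=\frac1p\sum_{x,c}r_\beta[x,c],\qquad A_\lambda(\beta)=\frac1p\sum_xr_\beta[x,\chi_\lambda(x)],$$
$$\Delta_\lambda(\beta)=t(\beta)-A_\lambda(\beta),\qquad Z_\lambda(\beta)=A_\lambda(\beta)-\theta\Delta_\lambda(\beta).$$
They measure total mass, agreement with $\lambda$, stray mass, and a conservative estimate of the mass on $\lambda$. Note that $\Delta_\lambda(\beta)\ge0$. Below, $k$ denotes the lap of $\lambda$.

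- **(C1) Supply.** The depth-zero block of index $a$ has $t(\beta)\le\mu_a$. For any other block, $t(\beta)$ is at most the sum of its parents' requests.
- **(C2) Consistency.** For every placement and every $x\in[p]$, $r_\beta[x,\chi_\lambda(x)]\ge Z_\lambda(\beta)$.
- **(C3) Priority.** For every placement of positive depth,
$$t(\beta)\le\mathrm{own}(\lambda,\beta)+\mathrm{early}(\lambda,\beta)+\big(\mu_k-Z_\lambda(\beta)\big)/d.$$
- **(C4) Start.** The placement of the true label of time $0$ has $A_\lambda(\beta)\ge1$.
- **(C5) Transport.** Let $(\lambda,\beta)$ and $(\lambda',\beta')$ be placements, with $\lambda'$ the successor of $\lambda$. If $\lambda'$ starts a new lap, require $A_{\lambda'}(\beta')\ge Z_\lambda(\beta)/d$. If it is in the same lap, and the own parent of $\beta'$ is reached from $\beta$ by taking own parents zero or more times, require
$$A_{\lambda'}(\beta')+\mathrm{early}(\lambda',\beta')\ge Z_\lambda(\beta).$$

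Only (C5) uses private data, and each of its inequalities uses at most one triple. The encoding is therefore local. It has $(dN)^{O(h)}$ inequalities.

### F.2 Feasibility

We define a point $r^\circ$ by processing the laps in increasing order. Lap $k$ *occupies* its depth-zero block with its true root label. Suppose it occupies a block $\beta$ of depth below $h$ with a true label $\lambda$. For each port $x$, it then *claims* the block with parent $\beta$ and last entry $(x,\chi_\lambda(x))$. It occupies that block, with the true label of the corresponding child, unless an earlier lap already does.

In a block occupied by lap $k$ with label $\lambda$, set $r^\circ_\beta[x,\chi_\lambda(x)]=\mu_k$ for all $x$. All other variables are zero.

**Lemma F.1.** *For every instance, the following hold together with probability at least $0.9$.*

*(G1) The codewords of distinct labels agree in at most $\kappa$ positions.*

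*(G2) Whenever a lap occupies a block of depth below $h$, then for every child node it occupies at least one of the $\kappa$ blocks that it claims from there.*

*Proof.* Two codewords agree in more than $\kappa$ positions with probability at most $\binom p{\kappa+1}p^{-\kappa-1}\le2^{-\kappa}$. A union bound over pairs of labels shows that (G1) fails with probability at most $2^{-5}$.

For (G2), fix a lap, a sequence of ports leading to a node with true label $\lambda$, and a child of that node. Condition on the codewords of earlier laps and of the proper ancestors of $\lambda$. This determines the blocks occupied by earlier laps, and the block $\beta$, if any, that the present lap occupies along these ports.

For a port $x$, the $p$ blocks with parent $\beta$ and last entry $(x,\cdot)$ share the same $q$ parents. Each parent has at most one occupant, which claims only one of them. So at most $q$ of them are already occupied. The values $\chi_\lambda(x)$ remain independent and uniform, so all $\kappa$ claims fail with probability at most $(q/p)^\kappa\le2^{-\kappa}$. There are at most $d$ choices of lap, ports and child, and $d\,2^{-\kappa}\le2^{-5}$. □

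From now on, assume (G1) and (G2).

**Lemma F.2.** *The point $r^\circ$ satisfies (C1)–(C5).*

*Proof.* If $\beta$ is occupied with label $\lambda$, then $Z_\lambda(\beta)=\mu_k$. Otherwise (G1) gives $A_\lambda(\beta)\le\kappa t(\beta)/p$ and $\Delta_\lambda(\beta)\ge t(\beta)/2$, so $Z_\lambda(\beta)\le0$. This proves (C2). Conditions (C1) and (C4) hold by construction.

In (C3), all three terms on the right are nonnegative. If the occupant of $\beta$ came from the own parent or an earlier parent, its request covers $t(\beta)$. Any other occupant belongs to a later lap. In that case $t(\beta)\le\mu_k/d$ and $Z_\lambda(\beta)\le0$, so the last term covers it.

In (C5), we may assume $Z_\lambda(\beta)>0$. Then lap $k$ occupies $\beta$ and all its iterated own parents, and both labels are true. If $\lambda'$ starts a new lap, equality holds. Otherwise lap $k$ claims $\beta'$. Either it occupies $\beta'$, giving $A_{\lambda'}(\beta')=\mu_k$, or an earlier lap does. That lap came from a different parent, necessarily of smaller index, so $\mathrm{early}(\lambda',\beta')\ge\mu_k$. □

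### F.3 Stability

Let $r\ge0$ satisfy (C1)–(C5) up to additive error $\varepsilon'$. Call a block *$k$-settled* if it is occupied by a lap below $k$, or if all its laps are below $k$. Let $E_k$ be the larger of $\varepsilon'$ and the maximum of $|r-r^\circ|$ over the variables of $k$-settled blocks. No block is $0$-settled, so $E_0=\varepsilon'$.

**Lemma F.3.** *For $0\le k\le K$, we have $E_{k+1}\le d^3E_k$.*

*Proof.* Put $\xi=2pE_k$ and $\mu=\mu_k$.

Consider a block of positive depth occupied by lap $k$. Its parents of smaller index than the own parent are $k$-settled. Their requests to it vanish at $r^\circ$, since otherwise an earlier lap would occupy it. So its term $\mathrm{early}$ is at most $qE_k$, and $qE_k+\varepsilon'\le\xi$.

A *thread* assigns to every node $l$ a block $\beta_l$ that lap $k$ occupies at that node, so that own parents correspond to tree parents. By (G2), every block occupied by lap $k$ lies on a thread. Fix one. Write $t_l,A_l,\Delta_l,Z_l,\mathrm{own}_l$ for the forms of the true label in $\beta_l$, evaluated at $r$. Let $S=\sum_l\Delta_l$, and let $S_l$ be the same sum over the subtree of $l$.

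**Step 1: transport.** We claim that $A_0\ge\mu-\xi$. For $k=0$ this is (C4). For $k\ge1$, take a block occupied at the last node of lap $k-1$. It is $k$-settled, so its form $Z$ is at least $\mu_{k-1}-(1+2\kappa)E_k$, and (C5) gives the claim. By (C1), $t_0\le\mu+\xi$. Hence $\Delta_0\le2\xi$.

By (C5), $A_{l+1}\ge Z_l-\xi=A_l-\theta\Delta_l-\xi$. Summing along the preorder gives
$$Z_l\ge\mu-\theta S-J\xi. \tag{5}$$
If $l'$ is a child of $l$, the nodes between them lie in the subtree of $l$, so
$$A_{l'}\ge Z_l-\theta S_l-J\xi. \tag{6}$$
Substituting (5) into (C3) gives
$$t_{l'}\le\mathrm{own}_{l'}+S/d+2J\xi. \tag{7}$$

**Step 2: stray mass.** Let $\chi$ be the true codeword at $l$. By the definition of $Z_l$,
$$\sum_{x\in[p]}\big(r_{\beta_l}[x,\chi(x)]-Z_l\big)=p\theta\Delta_l=2\kappa\Delta_l.$$
Each term is at least $-\xi$ by (C2). Hence, for every $X\subseteq[p]$,
$$\sum_{x\in X}\big(r_{\beta_l}[x,\chi(x)]-Z_l\big)\le2\kappa\Delta_l+p\xi. \tag{8}$$
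The requests $\mathrm{own}_{l'}$ of the children of $l$ are such entries, at distinct ports. Subtracting (6) from (7) and summing over the children, we get
$$\sum_{l'\text{ child of }l}\Delta_{l'}\le2\kappa\Delta_l+p\xi+q\big(\theta S_l+S/d+3J\xi\big).$$

Let $\sigma_b$ be the sum of $\Delta_l$ over nodes of depth $b$. Their subtrees are disjoint, so
$$\sigma_{b+1}\le2\kappa\sigma_b+\Gamma,\qquad\text{where }\Gamma=(q\theta+J/d)S+4pJ^2\xi.$$
Since $\sigma_0\le\Gamma$, induction gives $\sigma_b\le(3\kappa)^b\Gamma$, and so $S\le B\Gamma$. The parameters satisfy $Bq\theta\le1/4$, $BJ/d\le1/4$ and $8B\le p$. Therefore
$$S\le8BpJ^2\xi\le p^{2h+2}\xi\le d\xi. \tag{9}$$

**Step 3: occupied blocks.** An entry of $\beta_l$ off the true codeword is at most $p\Delta_l\le pd\xi$. An entry on the codeword is at least $\mu-2d\xi$, by (C2), (5) and (9). It is at most $t_l+2pd\xi$, by (8) with a singleton $X$.

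With (7), the last bound gives $t_{l'}\le t_l+3pd\xi$ for every child $l'$ of $l$. Since $t_0\le\mu+\xi$, every variable on the thread is within
$$3(h+1)pd\xi=6(h+1)p^2dE_k\le d^2E_k$$
of its value at $r^\circ$.

**Step 4: empty blocks.** The remaining $(k+1)$-settled blocks are unoccupied and have all their laps at most $k$. Such a block has positive depth, its parents are $(k+1)$-settled, and all requests to it vanish at $r^\circ$. If its parents have error at most $e\ge\varepsilon'$, then (C1) bounds each of its entries by $p(qe+\varepsilon')\le p^2e$. Induction on depth gives error at most $p^{2h}d^2E_k\le d^3E_k$. □

### F.4 Precision and Decoding

*Proof of Lemma 4.1.* To keep the coefficients short, make the masses $\mu_a$, for $a<q^h$, into variables in $[0,1]$. Constrain them by $\mu_0=1$ and $\mu_{a+1}=\mu_a/d$. The total number of variables is at most $3p^{2h+2}\le d$, and we add unused ones to reach $d$.

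Map $[0,1]$ affinely onto $[-1,1]$. Multiply each inequality by $2dp^2$ to make it integral, and divide by a power of two of size $O(d^2p^2)$. The coefficients now lie in $[-1,1]$ and have $O(\log d)$ bits. Under (G1) and (G2), the system is feasible by Lemma F.2.

An $\varepsilon$-solution violates each unscaled inequality by $O(d\varepsilon)$, and its mass variables are within $O(d\varepsilon)$ of their intended values. It therefore satisfies (C1)–(C5), with the exact masses, up to $\varepsilon'=d^2\varepsilon$. The choice of $K$ gives $\varepsilon\le d^{-4K-6}$. By Lemma F.3,
$$E_{K+1}\le d^{3K+5}\varepsilon\le d^{-K-1}<\mu_K/2.$$

So in the depth-zero block of index $K$, the entries exceeding $\mu_K/2$ are exactly those on the true codeword. By (G1), this codeword identifies the true root label of lap $K$, whose pointer is $u_{KJ}=u_T$. Lemma F.1 gives the stated probability. □

## G Limitations and Future Directions

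**The remaining gap.** The approximate lower bound loses a factor $d^\gamma$. Its instances give each server a number of inequalities that is polynomial in $s$ and $d$, with degree growing as $\gamma$ decreases. We do not determine the complexity when servers hold few inequalities, or when $\varepsilon>d^{-10}$.

**Bits in the coordinator model.** Our results count the messages a coordinator receives. They do not determine the total number of bits when its outgoing messages are also charged, for which Anonymous (2027) obtain the leading term $O(sd^3L)$.

**Computation.** The protocol of Section 2 assumes exact local solution of small convex programs. We have not analyzed a finite-precision implementation or optimized the additive $\mathrm{poly}(d,L)$ term.
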